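\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sE}{\mathsf{E}}

\title{All Moments of the Complexity and the Ground State Fluctuations in Pure Spherical Multi-Species Models of Degree at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

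\begin{document}
\maketitle

\begin{abstract}
We find the asymptotics of every moment of the number of critical points in a window of energies, for pure multi-species spherical spin glasses of total degree at least three. If the annealed complexity of the window is positive, the count divided by its mean tends to $1$ in $L^k$ for every finite $k$. Otherwise all moments have the same exponential rate as the first. The window may be any finite union of open intervals, except that it must stay away from zero when a species of degree one carries asymptotically half of the spins. The same estimates show that in all of these models the ground state energy has Gumbel fluctuations.
\end{abstract}

\section{Introduction}

In a multi-species spin glass the spins are divided into a fixed number of groups. The covariance is typically not convex, which obstructs the usual interpolation arguments and makes the counting of critical points a useful alternative. We study the pure spherical models. Fix $r\ge 1$ and positive integers $p=(p_1,\dots,p_r)$, and assume throughout that
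\[|p|:=p_1+\dots+p_r\ge 3.\]
Let $N=N_1+\dots+N_r$ with $N_s/N\to\gamma_s>0$. The Hamiltonian $H_N$ is the centered Gaussian field on $\prod_s\{\sigma_s\in\R^{N_s}:\|\sigma_s\|^2=N_s\}$ with
\[\E[H_N(\sigma)H_N(\sigma')]=N\prod_{s=1}^r\big(\langle\sigma_s,\sigma_s'\rangle/N_s\big)^{p_s}.\]
The case $r=1$ is the pure $p$-spin model, and $r=2$ is the bipartite model of \cite{AC}. For $p=(1,\dots,1)$ the critical points are the singular vector tuples of a Gaussian tensor.

Let $\Crit_N(B)$ be the number of critical points at which $H_N/N\in B$. Call $B\subseteq\R$ \emph{nice} if it is a nonempty finite union of open intervals, bounded or not. There is an even function $\Sigma$, given in (\ref{eq:Sigma}), such that for nice $B$
\begin{equation}\label{eq:first}
\lim_{N\to\infty}\frac1N\log\E[\Crit_N(B)]=\Sigma(B):=\sup_{E\in B}\Sigma(E).
\end{equation}
Such asymptotics were obtained in \cite{ABC} for $r=1$ and in \cite{McK} for bipartite models; see also \cite{DM,HS}. There are constants $0<E_\infty<E_0$ such that $\Sigma>0$ on $[E_\infty,E_0)$ and $\Sigma<0$ on $(E_0,\infty)$. Our main result treats all the higher moments.

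\begin{theorem}\label{thm:main}
Let $|p|\ge3$ and let $B$ be nice. If some species has $p_s=1$ and $\gamma_s=1/2$, assume also that $0\notin\overline B$. Then for every integer $k\ge1$,
\begin{equation}\label{eq:rate}
\lim_{N\to\infty}\frac1N\log\E[\Crit_N(B)^k]=\max\big(\Sigma(B),\,k\Sigma(B)\big).
\end{equation}
If moreover $\Sigma(B)>0$, as is the case when $B=(-\infty,E)$ with $E>-E_0$, then
\begin{equation}\label{eq:sharp}
\lim_{N\to\infty}\frac{\E[\Crit_N(B)^k]}{\E[\Crit_N(B)]^k}=1.
\end{equation}
\end{theorem}

By (\ref{eq:sharp}), the count divided by its mean tends to $1$ in every $L^k$, $k<\infty$, when $\Sigma(B)>0$. By (\ref{eq:rate}) and Markov's inequality, for $B$ as in the theorem and $\epsilon>0$, the event $\Crit_N(B)\ge e^{N(\Sigma(B)_++\epsilon)}$ has super-exponentially small probability. Here $x_+=\max(x,0)$.

Our estimates also apply to windows of width of order $1/N$ at the bottom of the landscape. Call $\sigma$ and $\sigma'$ \emph{equivalent} if $\sigma_s=\pm\sigma_s'$ for each $s$, and let $\lambda_0=\Sigma'(-E_0)>0$.

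\begin{corollary}\label{cor:gumbel}
Let $|p|\ge3$. There are constants $m_N=NE_0+o(N)$ with the following property. The points $H_N(\sigma)+m_N$, where $\sigma$ runs over the critical points of negative energy up to equivalence, converge in law in the vague topology to a Poisson process of intensity $\lambda_0e^{\lambda_0t}dt$. Moreover, for $t\in\R$,
\[\lim_{N\to\infty}\P\big(\min H_N+m_N>t\big)=\exp(-e^{\lambda_0t}).\]
\end{corollary}

The closest earlier work is that of Kivimae \cite{Kiv}. It shows that the ratio in (\ref{eq:sharp}) is $e^{o(N)}$ when $k=2$, $r=2$, $p_1,p_2\ge97$ and $B=(-\infty,E)$ with $E\in(-E_0,-E_\infty)$, and it conjectures the same for $p_1,p_2\ge2$. Theorem \ref{thm:main} contains this conjecture. For $r=1$ and $k=2$, Subag \cite{Sub} proved (\ref{eq:sharp}) for $E\in(-E_0,-E_\infty)$, and Subag and Zeitouni \cite{SZ2} proved it above $-E_\infty$ for $p\ge32$. Saddles of fixed index are treated in \cite{AG}. These works concern the second moment. Higher moments are computed under a replica symmetric ansatz in the physics paper \cite{RBBC}.

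For $r=1$, Corollary \ref{cor:gumbel} is due to Subag and Zeitouni \cite{SZ1}, who use an invariance argument in place of higher moments. For $r\ge2$ the leading order of the ground state energy is already known. It was computed by Subag \cite{TAP} under a convergence assumption that Chen and Mourrat \cite{CM} have since verified; see also \cite{BS}. The contribution of the corollary is the law of the fluctuations.

As in \cite{Sub,Kiv}, we start from the Kac--Rice formula, and we rescale the Hessian as in \cite{Kiv}. The $k$-point exponent is a function of $r$ overlap matrices, and we do not optimize it directly. Instead we add the points one at a time. The cost of each new point is bounded below by a function $\psi_E$ of only $r$ variables. The same function, minimized over a smaller domain, turns out to equal $\Sigma(E)$. This identity is why no condition on the size of the degrees is needed.

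Two further steps are required. The singularities of the $k$-point density are controlled by comparison with a model of fixed dimension, where B\'ezout's theorem applies. Using that theorem to integrate Kac--Rice densities is an idea of Gass and Stecconi \cite{GS}. At nearly orthogonal points we decouple the determinants, using the Gaussian H\"older inequalities of \cite{CDP}, an entropy argument, and an identity of Heilmann and Lieb \cite{HL}.

Section \ref{sec:outline} states the auxiliary results and deduces Theorem \ref{thm:main} and Corollary \ref{cor:gumbel}. Sections \ref{sec:lemmas}--\ref{sec:small} contain the main proofs. Appendix \ref{app:KR} sets up the Kac--Rice formula, and Appendix \ref{app:first} treats the first moment.

\subsection{Notation}

The letters $s,t$ index species, $e_s$ are the coordinate vectors of $\R^r$, and $\one=(1,\dots,1)$. Constants $c,C>0$ may depend on the model, on $k$ and on a fixed compact set of energies. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable.

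For $y\in(0,\infty)^r$ define $r$-by-$r$ matrices and two domains by
\begin{gather*}
S=\one\one^T-\diag(1/p_s),\qquad D(y)=\diag(y_s/p_s),\qquad K(y)=D(y)+S,\\
\cY=\{y:K(y)\succeq0,\ y_s\ge1\text{ whenever }p_s\ge2\},\qquad
\cD=\Big\{y:\sum_s\frac{p_s}{1+y_s}<1\Big\}.
\end{gather*}
We have $y\in\cD$ if and only if $D(y)\succ S$. Since $S$ has nonnegative entries, this means that $D(y)^{-1}S$ has spectral radius less than $1$. Hence
\begin{equation}\label{eq:DS}
0\prec D(y)\pm S\prec2D(y)\qquad(y\in\cD).
\end{equation}
Also $y_s>p_s-1$ on $\cD$, so $\cD\subseteq\cY$. For $y\in\cY$ let
\[\kappa(y)=\sup_{v\in\R^r}\big(2\langle v,\one\rangle-v^TK(y)v\big)\in[0,\infty].\]
This equals $\one^TK(y)^{-1}\one$ when $K(y)\succ0$. If all $y_s>1$, then $1-\kappa(y)=(1+\sum_sp_s/(y_s-1))^{-1}$. With the convention $0\cdot\infty=0$, set
\begin{equation}\label{eq:Sigma}
\psi_E(y)=\frac12\sum_s\gamma_s\log y_s+\frac{E^2}2(\kappa(y)-1),\qquad\Sigma(E)=\inf_{y\in\cD}\psi_E(y).
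\end{equation}
The function $\psi$ is lower semicontinuous in $(E,y)$, and $\psi_E(\one)=0$.

For $\lambda>0$ let $y_s(\lambda)>1$ solve $\gamma_s(y_s-1)^2=\lambda^2p_sy_s$, and put
\[\sE(\lambda)=\lambda+\sum_s\sqrt{\gamma_sp_s/y_s(\lambda)},\qquad\text{so that}\qquad\sE'(\lambda)=1-\sum_s\frac{p_s}{1+y_s(\lambda)}.\]
The derivative increases from $1-|p|/2<0$ to $1$. Let $\lambda_\infty$ be its zero, and let $\lambda_0>\lambda_\infty$ solve $\int_0^{\lambda_0}\lambda\sE'(\lambda)d\lambda=0$. We set $E_\infty=\sE(\lambda_\infty)$ and $E_0=\sE(\lambda_0)$.

A set $I\subseteq\R$ is \emph{admissible} if it is a finite union of compact intervals, and $0\notin I$ in case some species has $p_s=1$ and $\gamma_s\ge1/2$.

We work with $h(x)=N^{-1/2}H_N((\sqrt{N_s}x_s)_s)$ on the product $\cM$ of unit spheres. It is a standard Gaussian vector in the space $\cP$ of polynomials that are homogeneous of degree $p_s$ in each $x_s$. Here $\cP$ carries the inner product with reproducing kernel $\prod_s\langle x_s,x_s'\rangle^{p_s}$, for which distinct monomials are orthogonal.

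A tuple $(x^1,\dots,x^k)\in\cM^k$ is in \emph{general position} if $x_s^1,\dots,x_s^k$ are linearly independent for every $s$. Let $Q_s$ be their Gram matrix, $Q=(Q_s)_s$, and $\delta=\delta(Q)=\max_{s,\,a\ne b}|(Q_s)_{ab}|$. Let $\phi_s(x)=\bigotimes_tx_t^{\otimes(p-e_s)_t}$, and let $A_s$ be the Gram matrix of $\phi_s(x^1),\dots,\phi_s(x^k)$. For a tuple in general position define
\[y_s^a(Q)=\frac{\dist\big(\phi_s(x^a),\Span\{\phi_s(x^b):b<a\}\big)^2}{\dist\big(x_s^a,\Span\{x_s^b:b<a\}\big)^2},\qquad Y_s(Q)=\prod_{a=1}^ky_s^a(Q)=\frac{\det A_s}{\det Q_s}.\]
We write $\P_Q$ for the law of $h$ conditioned on all $x^a$ being critical, and $\Gamma(Q)$ for the covariance matrix of $(h(x^a))_a$ under $\P_Q$. This matrix is invertible (Appendix \ref{app:KR}). Finally, $\Crit_{N,k}(B,\cQ)$ counts the $k$-tuples of critical points in general position with all $h(x^a)/\sqrt N\in B$ and with $Q\in\cQ$. We omit $\cQ$ when $Q$ is unrestricted.

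\section{Outline of the Proof of Theorem \ref{thm:main} and Auxiliary Results}\label{sec:outline}

We first record the properties of the annealed complexity. They are proved in Appendix \ref{app:first}.

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item[(a)] Equation (\ref{eq:first}) holds. The function $\Sigma:\R\to[-\infty,\infty)$ is continuous, concave as a function of $E^2$, finite on admissible sets, and tends to $-\infty$ at infinity. If some species has $p_s=1$ and $\gamma_s>1/2$, then $\Sigma(0)=-\infty$.
\item[(b)] For $\lambda>\lambda_\infty$, the point $y(\lambda)\in\cD$ is stationary for $\psi_{\sE(\lambda)}$, and
\[\Sigma(\sE(\lambda))=\psi_{\sE(\lambda)}(y(\lambda))=-\int_0^\lambda x\sE'(x)dx.\]
Thus $\Sigma>0$ on $[E_\infty,E_0)$, $\Sigma<0$ on $(E_0,\infty)$, and $\Sigma'(-E_0)=\lambda_0$.
\item[(c)] The measure $\E[\Crit_N(\cdot)]$ has a continuous density $\varrho_N$. Uniformly for $E$ near $-E_0$ and bounded $t$, we have $N^{-1}\log\varrho_N(E)\to\Sigma(E)$ and $\varrho_N(E+t/N)/\varrho_N(E)\to e^{t\Sigma'(E)}$.
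\end{enumerate}
\end{lemma}

The next lemma reduces the moments to counts of tuples in general position.

\begin{lemma}\label{lem:general}
In all dimensions, $\Crit_N(\R)\le|p|^{N+r}$ a.s. For fixed $k$ and large $N$, a.s.\ every tuple of at most $k$ pairwise inequivalent critical points is in general position, and
\begin{equation}\label{eq:reduce}
\Crit_{N,k}(B)\le\Crit_N(B)^k\le\Crit_{N,k}(B)+C\sum_{j=1}^{k-1}\Crit_{N,j}(B).
\end{equation}
\end{lemma}

The following two lemmas are the core of the argument. The first bounds the cost of adding one critical point to a tuple, and the second compares this cost with $\Sigma$.

\begin{lemma}\label{lem:seq}
For a tuple in general position, $y^1(Q)=\one$, every $y^a(Q)$ lies in $\cY$, and
\begin{equation}\label{eq:seq}
u^T\Gamma(Q)^{-1}u\ge\sum_{a=1}^k\kappa(y^a(Q))\,u_a^2\qquad(u\in\R^k).
\end{equation}
If $k\ge2$, then also $y^2(Q)\notin\cD$ and $\max_sy^2_s(Q)\ge1+\max_s|(Q_s)_{12}|^2$.
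\end{lemma}

\begin{lemma}\label{lem:var}
Let $I$ be admissible. For $E\in I$ and $y\in\cY$,
\begin{gather}
\psi_E(y)\ge c\Big(\sum_s|\log y_s|+E^2\kappa(y)\Big)-C,\label{eq:coercive}\\
\psi_E(y)\ge\min(0,\Sigma(E)).\label{eq:var}
\end{gather}
If $\Sigma(E)>0$ or $|E|=E_0$, then $\psi_E>0$ on $\cY\setminus(\cD\cup\{\one\})$.
\end{lemma}

The Kac--Rice formula enters through two propositions, in which $k\ge2$.

\begin{proposition}\label{prop:upper}
For admissible $I$ and any Borel set $\cQ$,
\[\limsup_{N\to\infty}\frac1N\log\E[\Crit_{N,k}(I,\cQ)]\le\sup_{Q\in\cQ}\sum_{a=1}^k\sup_{E\in I}\big[\Sigma(E)-\psi_E(y^a(Q))\big].\]
\end{proposition}

\begin{proposition}\label{prop:small}
Let $B_N$ be nonempty subsets of a fixed compact set, each a disjoint union of intervals of length at least $N^{-2}$. For every sufficiently small $\delta_0>0$,
\[\lim_{N\to\infty}\frac{\E[\Crit_{N,k}(B_N,\{\delta<\delta_0\})]}{\E[\Crit_N(B_N)]^k}=1.\]
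\end{proposition}

By (\ref{eq:var}), each summand in Proposition \ref{prop:upper} is at most $\Sigma(I)_+$, and the first equals $\Sigma(I)$. Therefore
\begin{equation}\label{eq:all}
\limsup_{N\to\infty}\frac1N\log\E[\Crit_{N,k}(I)]\le\Sigma(I)+(k-1)\Sigma(I)_+.
\end{equation}
If $\delta(Q)\ge\delta_0$, we may reorder the points, at the cost of a factor $k!$, so that the maximum defining $\delta$ is attained by the pair $(1,2)$. The last assertion of Lemma \ref{lem:seq} then gives
\begin{equation}\label{eq:far}
\limsup_{N\to\infty}\frac1N\log\E[\Crit_{N,k}(I,\{\delta\ge\delta_0\})]\le k\Sigma(I)_+-c(I,\delta_0),
\end{equation}
where
\[c(I,\delta_0)=\inf\big\{\psi_E(y):E\in I,\ y\in\cY\setminus\cD,\ \max_sy_s\ge1+\delta_0^2\big\}.\]
Lower semicontinuity and Lemma \ref{lem:var} show that $c(I,\delta_0)>0$ if $\Sigma>0$ on $I$, and also if $I$ is a small enough neighborhood of $-E_0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
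A nonnegative integer variable $X$ satisfies $\E X^k\ge\max(\E X,(\E X)^k)$. This gives the lower bound in (\ref{eq:rate}).

For the upper bound, take $T$ large and let $I=\overline B\cap\{\Sigma\ge-T\}$. This set is admissible by Lemma \ref{lem:first}(a) and the hypothesis on $B$, and $\Sigma(I)=\Sigma(B)$. By (\ref{eq:first}), (\ref{eq:reduce}) and (\ref{eq:all}), the count $\Crit_N(B\cap I)$ obeys the required bound. By (\ref{eq:first}) and the first assertion of Lemma \ref{lem:general}, $\E[\Crit_N(B\setminus I)^k]\le e^{N(k\log|p|-T)+o(N)}$. This is negligible for large $T$, which proves (\ref{eq:rate}).

Now let $\Sigma(B)>0$. By (\ref{eq:rate}), the count in $B\cap\{\Sigma<2\Sigma(B)/3\}$ has $L^k$ norm $o(\E[\Crit_N(B)])$. We may therefore replace $B$ by $B\cap\{\Sigma>\Sigma(B)/2\}$. Then $I=\overline B$ is admissible and $\Sigma>0$ on $I$. By (\ref{eq:first}) and (\ref{eq:all}), the terms with $j<k$ in (\ref{eq:reduce}) have mean exponentially smaller than $\E[\Crit_N(B)]^k$. By (\ref{eq:far}), so does the number of tuples with $\delta\ge\delta_0$. Proposition \ref{prop:small} now gives (\ref{eq:sharp}).
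\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gumbel}]
Let $\iota$ be the number of sign changes that preserve $H_N$. It is $2^r$ if all $p_s$ are even and $2^{r-1}$ otherwise. By Lemma \ref{lem:first} and the intermediate value theorem, we can choose $m_N=NE_0+o(N)$ with $\varrho_N(-m_N/N)=\iota\lambda_0N$.

Let $J$ be a finite union of bounded nondegenerate intervals, and put $B_N=(J-m_N)/N$. The number of points of the process in $J$ is $X=\Crit_N(B_N)/\iota$. By Lemma \ref{lem:first}(c), $\E X\to\int_J\lambda_0e^{\lambda_0t}dt$. By Lemma \ref{lem:general}, the $k$-th factorial moment of $X$ is $\iota^{-k}\E[\Crit_{N,k}(B_N)]$.

The right side of (\ref{eq:far}) is negative when $I$ is a small enough neighborhood of $-E_0$. Proposition \ref{prop:small} therefore shows that the factorial moment tends to $(\lim\E X)^k$. Hence $X$ is asymptotically Poisson. Convergence of the means and void probabilities for all such $J$ implies convergence of the process.

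Finally, iterating Lemma \ref{lem:first}(c) gives $\varrho_N(-(m_N+t)/N)\le CNe^{-\lambda_0t/2}$ for $0\le t\le\epsilon N$, with some $\epsilon>0$. Lower energies have exponentially small mean count by (\ref{eq:first}). So no points escape to $-\infty$, and the law of the minimum follows.
\end{proof}

\section{Proof of Lemmas \ref{lem:general}, \ref{lem:seq}, and \ref{lem:var}}\label{sec:lemmas}

By Euler's identity, $x\in\cM$ is a critical point of $f\in\cP$ with value $u$ exactly when, for all $s$, the Euclidean gradient of $f$ in $x_s$ equals $p_sux_s$.

\begin{proof}[Proof of Lemma \ref{lem:general}]
At each point the value and the spherical gradient of $h$ are jointly non-degenerate. Hence a.s.\ all critical points are non-degenerate and no critical value is zero \cite[Propositions 6.5 and 6.11]{AW}. Each critical point gives a non-degenerate solution of the Lagrange system, which has $N+r$ equations of degree at most $|p|$. B\'ezout's theorem gives the first claim.

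Suppose that the second claim fails. Then there are inequivalent critical points $x^1,\dots,x^{j+1}$, with $j<k$, such that the first $j$ are in general position and $x^{j+1}_{s_0}\in\Span\{x^b_{s_0}:b\le j\}$ for some $s_0$.

We claim that every $A_s$ is nevertheless invertible. If not, $\phi_s(x^{j+1})=\sum_{b\le j}c_b\phi_s(x^b)$. These tensors have at least two factors. Viewed as a matrix, first factor against the rest, the right side has rank $\#\{b:c_b\ne0\}$. So $\phi_s(x^{j+1})=\pm\phi_s(x^b)$ for some $b$. The two points then agree up to sign in all species other than $s$, and their Euclidean gradients in species $s$ agree up to sign. Since their values are nonzero, they are equivalent, a contradiction.

The tuples just described form a semialgebraic set of dimension at most $(j+1)N-N_{s_0}+k$. For each of them, consider the derivatives at the $j+1$ points in directions orthogonal to the spans. Their covariance is a direct sum of copies of the matrices $p_sA_s$. Their vanishing thus imposes at least $(j+1)(N-rk)$ independent linear conditions on $h$. The polynomials admitting such a critical tuple therefore have codimension at least $N_{s_0}-k-rk^2>0$.

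For (\ref{eq:reduce}), keep the first representative of each equivalence class in a $k$-tuple. This map is boundedly many to one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
Let $f_a\in\cP$ be the polynomial of least norm for which $x^1,\dots,x^a$ are critical with values $u_1,\dots,u_a$, and let $f_0=0$. By Gaussian regression, $\|f_k\|^2=u^T\Gamma(Q)^{-1}u$. The Euclidean gradient of $g=f_a-f_{a-1}$ vanishes at $x^b$ for $b<a$. So $g$ is orthogonal to $f_{a-1}$, and it suffices to show that $\|g\|^2\ge\kappa(y^a)u_a^2$.

Let $V_s=\Span\{x_s^b:b<a\}$. Write the component of $x_s^a$ orthogonal to $V_s$ as $\sqrt{1-q_s}\,w_s$, with $w_s$ a unit vector. Composing $f_{a-1}$ with the projection onto $\prod_sV_s$ preserves its constraints and does not increase its norm. Hence $\partial_{w_s}f_{a-1}=0$ identically. The linear functionals
\[\zeta_s(f)=\frac{\partial_{w_s}f(x^a)}{p_s\sqrt{1-q_s}},\qquad\chi_{s,b}(f)=\partial_{w_s}f(x^b)\quad(b<a)\]
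therefore satisfy $\zeta_s(g)=u_a$ and $\chi_{s,b}(g)=0$. Differentiating the kernel gives
\[\langle\zeta_s,\zeta_t\rangle=S_{st}+\frac{\delta_{st}}{p_s(1-q_s)},\qquad
\langle\zeta_s,\chi_{t,b}\rangle=\frac{\delta_{st}(A_s)_{ab}}{\sqrt{1-q_s}},\qquad
\langle\chi_{s,b},\chi_{t,b'}\rangle=\delta_{st}p_s(A_s)_{bb'}.\]
Let $\tilde\zeta_s$ be the component of $\zeta_s$ orthogonal to all $\chi_{t,b}$. By these formulas, the Gram matrix of $(\tilde\zeta_s)_s$ is $S+\diag(y_s^a/p_s)=K(y^a)$. In particular $K(y^a)\succeq0$. Since $\tilde\zeta_s(g)=u_a$, expanding $\|g-u_a\sum_sv_s\tilde\zeta_s\|^2\ge0$ gives
\[\|g\|^2\ge u_a^2\big(2\langle v,\one\rangle-v^TK(y^a)v\big)\qquad(v\in\R^r).\]
This proves (\ref{eq:seq}).

The tensors $\phi_s(x^b)$, $b<a$, lie in $\bigotimes_tV_t^{\otimes(p-e_s)_t}$. The projection of $\phi_s(x^a)$ onto this space has squared norm $q^{p-e_s}:=\prod_tq_t^{(p-e_s)_t}$. Thus
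\[y_s^a\ge\frac{1-q^{p-e_s}}{1-q_s},\]
which is at least $1$ if $p_s\ge2$. Hence $y^a\in\cY$.

For $a=2$ equality holds, with $q_s=|(Q_s)_{12}|^2$. Write $y=y^2(Q)$. If $q_s$ is the largest coordinate of $q$, then $q^{p-e_s}\le q_s^2$, so $y_s\ge1+q_s$. For every $s$, the bound $1-q^{p-e_s}\le\sum_t(p-e_s)_t(1-q_t)$ gives $(1+y_s)(1-q_s)\le\sum_tp_t(1-q_t)$. It follows that $\sum_sp_s/(1+y_s)\ge1$.
\end{proof}

Before the next proof we make a computation. Suppose that $K=D\pm S\succ0$, where $D=D(y)$. Let $X$ be diagonal, and put $\xi=K^{-1}\one$ and $F(t)=\one^T(De^{tX}\pm S)^{-1}\one$. Then
\begin{equation}\label{eq:convex}
F'(0)=-\xi^TDX\xi,\qquad F''(0)=(DX\xi)^T(2K^{-1}-D^{-1})(DX\xi).
\end{equation}
The spectral radius of $D(y)^{-1}S$ is log-convex in $(\log y_s)_s$ \cite{Kin}, so $\cD$ is convex in these coordinates. By (\ref{eq:DS}) and (\ref{eq:convex}), both functions $\one^T(D(y)\pm S)^{-1}\one$ are convex on $\cD$ in the same coordinates. So is $\psi_E$.

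\begin{proof}[Proof of Lemma \ref{lem:var}]
The matrix $K=K(y)$ has off-diagonal entries $1$ and diagonal entries $1+(y_s-1)/p_s$. On $\cY$ we have
\begin{equation}\label{eq:minors}
K_{ss}K_{tt}\ge1\quad(s\ne t),\qquad\kappa(y)\ge1/K_{ss}.
\end{equation}
If all $y_s\ge1$, then (\ref{eq:coercive}) is clear. Suppose that $y_s<1$. Then $p_s=1$ and $K_{ss}=y_s$, so $\kappa(y)\ge1/y_s$ and $y_t\ge K_{tt}\ge1/y_s$ for $t\ne s$. If $\gamma_s<1/2$, this gives $\sum_t\gamma_t\log y_t\ge c\sum_t|\log y_t|$. If $\gamma_s\ge1/2$, then $E$ is bounded away from zero, and $|\log y_s|\le\log\kappa(y)\le E^2\kappa(y)/4+C$. In both cases (\ref{eq:coercive}) follows.

If $0\in I$, we have just shown that $\psi_0(y)\ge c\sum_s|\log y_s|$, which proves the remaining claims at $E=0$. So let $E\ne0$. By (\ref{eq:coercive}), $\psi_E$ attains its minimum on $\cY$, and this minimum is at most $\psi_E(\one)=0$. Suppose that $y\ne\one$ is a minimizer.

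If some $y_s=1$, then (\ref{eq:minors}) gives $y_t\ge1$ for all $t$ and $\kappa(y)\ge1$. Then $\psi_E(y)>0$, which is impossible. So no coordinate equals $1$. If $Kv=0$, finiteness of $\kappa(y)$ forces $\langle v,\one\rangle=0$. Then $(y_s-1)v_s=0$ for all $s$, so $v=0$. Thus $K\succ0$, and $y$ is an interior point of $\cY$.

By (\ref{eq:convex}), the first order condition reads $\gamma_s=E^2D_{ss}\xi_s^2$, so no $\xi_s$ vanishes. The second order condition then reads $2K^{-1}\succeq D^{-1}$, that is, $D\succeq S$. Hence $y\in\overline\cD$. As $\psi_E$ is continuous at $y$, we get $\psi_E(y)\ge\Sigma(E)$. This proves (\ref{eq:var}). It also shows that $\one$ is the only minimizer when $\Sigma(E)>0$.

Let $|E|=E_0$. The minimum is $0$, so any zero $y\ne\one$ of $\psi_E$ is a minimizer as above. The point $y(\lambda_0)\in\cD$ is a stationary point with value $0$. The Hessian there is positive definite, by (\ref{eq:DS}) and (\ref{eq:convex}). Convexity along the logarithmic segment from $y(\lambda_0)$ to $y$ forces $y=y(\lambda_0)\in\cD$.
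\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:upper}

Let $M$ be a symmetric Gaussian matrix with $N_s-1$ indices of species $s$. Its entries are centered and independent up to symmetry, with
\begin{equation}\label{eq:M}
\E[M_{ij}^2]=(1+\delta_{ij})S_{st}/N\qquad(i\text{ of species }s,\ j\text{ of species }t).
\end{equation}
Let $\mu$ be its limiting spectral measure, and put
\[\Omega(z)=\int\log|z-x|\,\mu(dx),\qquad C_0=\frac12+\frac12\sum_s\gamma_s\log\frac{p_s}{\gamma_s}.\]
Appendix \ref{app:first} shows that $\Sigma(E)=C_0-E^2/2+\Omega(E)$. It also shows that for fixed $\ell\ge1$ and $\eta>0$, locally uniformly in $E$,
\begin{equation}\label{eq:det}
\|\det(M-E-i\eta)\|_\ell\le e^{N\Omega(E+i\eta)+o(N)}.
\end{equation}
This remains true with $N_s-k$ indices of species $s$.

Let $\Pi$ be multiplication by $p_s$ on species $s$. For a tuple in general position put $u_a=h(x^a)$ and $E_a=u_a/\sqrt N$, and write the Riemannian Hessian at $x^a$ as $\sqrt N\,\Pi^{1/2}(M_a-E_a)\Pi^{1/2}$. Let $U$ be the sum over $s$ of the orthogonal complements of $\Span\{x_s^1,\dots,x_s^k\}$. The tangent space at $x^a$ is the sum of $U$ and a space of dimension $d=r(k-1)$. Accordingly,
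\begin{equation}\label{eq:blocks}
\sqrt NM_a=\begin{pmatrix}L_a&W_a^T\\W_a&G_a\end{pmatrix},
\end{equation}
where $L_a$ is $d$-by-$d$ and $G_a$ acts on $U$. The next lemma is proved in Appendix \ref{app:KR}.

\begin{lemma}\label{lem:KR}
Let $Z_N=\mathrm{vol}(\cM)\prod_s(Np_s/2\pi)^{(N_s-1)/2}=e^{NC_0+o(N)}$, and let $\pi_N$ be the centered Gaussian law of variance $1/N$.
\begin{enumerate}
\item[(a)] We have $\E[\Crit_N(B)]=Z_N\int_B\E|\det(M-E)|\,\pi_N(dE)$. If all $N_s>k$, then
\[\E[\Crit_{N,k}(B,\cQ)]=Z_N^kc_N\int_\cQ\nu(Q)\prod_sY_s^{-\frac{N_s-k}2}\,\E_Q\Big[\prod_a|\det(M_a-E_a)|1_B(E_a)\Big]dQ.\]
Here $c_N\sim\prod_s(N_s/2\pi)^{k(k-1)/4}$. The function $\nu$ is positive, continuous, independent of the dimensions, and equal to $1$ at $\delta=0$.
\item[(b)] Without conditioning, $M_a$ has the law of $M$. Under $\P_Q$, the family $(u_a,L_a)_a$, the family $(G_a)_a$, and, for each $i$, the family of $i$-th rows of $(W_a)_a$ are independent and centered Gaussian. The law of the first, and that of the rows of a given species, do not depend on the dimensions. Each $G_a$ keeps its unconditioned law. For $a\ne b$, entries of $G_a$ and $G_b$ are correlated only if they occupy the same position, up to symmetry, and then the correlation is at most $\delta$ in modulus.
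\item[(c)] As $\delta\to0$, we have $\Gamma(Q)=\Id+O(\delta^3)$ and $\E_Q[L_au_b]=O(\delta)$. The covariance of a row of $W_a$ under $\P_Q$ differs from its unconditioned value by $O(\delta^2)$.
\end{enumerate}
\end{lemma}

The function $\nu$ may blow up near degenerate tuples, so we must retain the smallness of the determinants there. For symmetric matrices $R$ on $U$, define
\[\Phi_a(R)=\det(L_a-u_a-W_a^TRW_a),\qquad\Phi_a^*=\sup_{\|R\|\le1}|\Phi_a(R)|.\]
The determinant of $M_a-E_a$ is affine in each eigenvalue of $G_a-u_a$. An eigenvalue in $(-1,1)$ can thus be moved to one of $\pm1$ without decreasing the modulus of the determinant. After doing this for all of them, the Schur complement formula gives, for $\eta\sqrt N\ge1$,
\begin{equation}\label{eq:schur}
|\det(M_a-E_a)|\le\Phi_a^*\,|\det(G_a/\sqrt N-E_a-i\eta)|.
\end{equation}

We use two facts about a nonzero polynomial $F$ of degree at most $m$ in Gaussian variables. All norms $\|F\|_\ell$, $1\le\ell<\infty$, are comparable, and $\P(|F|\le\epsilon\|F\|_2)\le Cm\epsilon^{1/m}$. The constants do not depend on the number of variables or their covariance \cite{CW}.

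\begin{lemma}\label{lem:envelope}
There are integers $n_s$ and a function $\omega$, independent of $N$, such that
\[\int\nu(Q)\prod_sY_s^{-n_s/2}\,\omega(Q)\,dQ<\infty\]
and, under $\P_Q$, $\|\prod_a\Phi_a^*\|_\ell\le C_\ell N^{2dk}\omega(Q)$ for all $\ell\ge1$ and large $N$.
\end{lemma}

\begin{proof}
Expand $\Phi_a(R)$ into monomials in $(R_{ij})_{i\le j}$. There are $O(N^{2d})$ of them. Each coefficient is a polynomial of degree at most $2d$ in $u_a$, $L_a$, and the at most $2d$ rows of $W_a$ whose indices occur in the monomial. Let $U'$ consist of $2d$ coordinates of $U$ from each species. Let $\omega_a(Q)$ be the largest $L^2(\P_Q)$ norm of a coefficient with indices in $U'$. By Lemma \ref{lem:KR}(b), it does not depend on $N$, and it bounds the norms of all the coefficients. The second claim follows with $\omega=\prod_a\omega_a$.

For integrability we use the same model in fixed dimensions, with $U=U'\oplus U''$. Since $|p|\ge3$, for each $s$ there are $t,t'$ with $e_s+e_t+e_{t'}\le p$ coordinatewise. Then $S_{st},S_{st'},S_{tt'}>0$. For each $s$ we put in $U''$ two new groups of $2d$ coordinates, of species $t$ and $t'$. Let $n_s$ be the resulting number of coordinates of species $s$ in $U$, and take $N_s=k+n_s$.

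In this model let $\Delta_a=\det(\sqrt NM_a-u_a)$. The number of critical points is bounded, so Lemma \ref{lem:KR}(a) gives
\[\int\nu(Q)\prod_sY_s^{-n_s/2}\,\E_Q\Big[\prod_a|\Delta_a|\Big]dQ<\infty.\]
For small $c$, each event $|\Delta_a|\ge c\|\Delta_a\|_2$ has probability at least $1-1/(2k)$. So the expectation is at least $\frac12\prod_ac\|\Delta_a\|_2$. It remains to show that $\|\Delta_a\|_2\ge c\,\omega_a(Q)$ uniformly in $Q$.

Let $\Delta_a'$ be obtained from $\Delta_a$ by setting the rows of $W_a$ indexed by $U''$ to zero. These rows are a linear image of an independent standard Gaussian vector of fixed dimension. Evaluation at zero is bounded on polynomials of fixed degree in that vector, so $\|\Delta_a'\|_2\le C\|\Delta_a\|_2$. When $G_a-u_a$ is invertible,
\[\Delta_a'=\det(G_a-u_a)\,\Phi_a(R'),\]
where $R'$ is the $U'$ corner of $(G_a-u_a)^{-1}$, extended by zero.

For every real $u$, as $G$ ranges over the support of $G_a$, the corner $R'$ of $(G-u)^{-1}$ covers a nonempty open set of symmetric matrices on $U'$. To see this, take $b>|u|$. On the two groups attached to $s$ let $G$ be $\left(\begin{smallmatrix}0&b\,\Id\\b\,\Id&0\end{smallmatrix}\right)$. Join both groups to the species $s$ part of $U'$ by one square matrix $X_s$, and set the remaining entries in the rows of $U''$ to zero. Then
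\[(R')^{-1}=G|_{U'}-u-\frac2{b-u}\bigoplus_sX_s^TX_s,\]
whenever the right side is invertible. The off-diagonal blocks of $G|_{U'}$ are arbitrary, and $X_s^TX_s$ can be any positive definite matrix. This proves the assertion.

Consequently, for every nonzero polynomial $F$ of degree at most $d$, the mean of $\det(G-u)^2F(R')^2$ over the event that $G-u$ is invertible is positive. It is lower semicontinuous in $(u,F)$ by Fatou's lemma. By compactness it is at least $c_T\|F\|^2$ for $|u|\le T$, where $\|F\|$ is the largest coefficient in modulus.

Let $\beta$ be the coefficient that defines $\omega_a$. Since $G_a$ is independent of the other variables, we obtain $\|\Delta_a'\|_2^2\ge c_T\E_Q[\beta^21_{|u_a|\le T}]$. We have $\|\beta\|_4\le C\|\beta\|_2$ and $\E_Q[u_a^2]\le1$. So the last expectation is at least $\omega_a^2/2$ for a large $T$ that does not depend on $Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
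Fix small $\eta,\epsilon>0$, and divide $I^k$ into finitely many closed boxes of side at most $\epsilon$. Given a box $J$ and $Q$, let $E^*$ minimize $E^T\Gamma(Q)^{-1}E$ on $J$. As $J$ is convex, the Gaussian tail bound and (\ref{eq:seq}) give
\[\P_Q((E_a)_a\in J)\le\exp\Big(-\frac N2\sum_a\kappa(y^a)(E_a^*)^2\Big).\]
On this event, replacing $E_a$ by $E_a^*$ in the last determinant in (\ref{eq:schur}) costs at most a factor $e^{N\epsilon/\eta}$. Apply H\"older's inequality with exponents $1/(1-\epsilon)$, $2/\epsilon$, $2/\epsilon$, followed by Lemma \ref{lem:envelope} and (\ref{eq:det}). The contribution of $J$ to the conditional expectation in Lemma \ref{lem:KR}(a) is then at most
\[\omega(Q)\exp\Big(N\sum_a\Big[\Omega(E_a^*+i\eta)-\frac{1-\epsilon}2\kappa(y^a)(E_a^*)^2+\frac\epsilon\eta\Big]+o(N)\Big),\]
uniformly in $Q$.

We set aside the integrable factor $\nu\,\omega\prod_sY_s^{-n_s/2}$ and use $Y_s=\prod_ay_s^a$. What remains of the Kac--Rice formula is $e^{o(N)}$ times the exponential of $N$ times a sum over $a$. With $E=E_a^*$ and $y=y^a$, the summand is
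\[C_0+\Omega(E+i\eta)-\sum_s\frac{N_s-k-n_s}{2N}\log y_s-\frac{1-\epsilon}2\kappa(y)E^2+\frac\epsilon\eta.\]
By (\ref{eq:coercive}) and the boundedness of $\Sigma$ on $I$, for large $N$ this is at most
\[(1-C\epsilon)\big[\Sigma(E)-\psi_E(y)\big]+\big[\Omega(E+i\eta)-\Omega(E)\big]+C\epsilon/\eta.\]
By Dini's theorem, the second bracket tends to zero uniformly on $I$ as $\eta\to0$. We let $N\to\infty$, then $\epsilon\to0$, and then $\eta\to0$.
\end{proof}

\section{Proof of Proposition \ref{prop:small}}\label{sec:small}

Let $f_j(E)=\|\det(M-E)\|_j$. We first show that $f_1$ and $f_2$ differ on average by only a polynomial factor, inside the spectrum as well as outside it.

\begin{lemma}\label{lem:reverse}
If $J$ is an interval of length at least $N^{-2}$ in a fixed compact set, then $\int_Jf_2\,d\pi_N\le N^C\int_Jf_1\,d\pi_N$.
\end{lemma}

\begin{proof}
Let $V$ be the index set of $M$, and write $w_{ij}=S_{st}/N$ for $i,j$ of species $s,t$. For $A\subseteq V$ let $P_A(z)=\E\det(z-M|_A)$, with $P_\emptyset=1$. This is the matching polynomial of $A$ with edge weights $w_{ij}$. We first prove that for $z=E+i\eta$ with $0<\eta\le1$,
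\begin{equation}\label{eq:matching}
\E|\det(z-M)|^2\le N^C\eta^{-2r}|P_V(z)|^2.
\end{equation}

Expand the determinant in cycles, writing $M_{ij}^2=w_{ij}+(M_{ij}^2-w_{ij})$ in each transposition. This expresses it as a sum over families of disjoint unoriented cycles. A family covering $A$ has coefficient $\pm P_{V\setminus A}$. Its cycles of length $1$, $2$, and at least $3$ carry the factors $M_{ii}$, $M_{ij}^2-w_{ij}$, and $2\prod M_{ij}$, respectively. Different families are orthogonal in $L^2$, so
\begin{equation}\label{eq:cycles}
\E|\det(z-M)|^2=\sum_{A\subseteq V}|P_{V\setminus A}|^2\sum_{\sigma\in\mathrm{Sym}(A)}2^{\mathrm{cyc}(\sigma)}\prod_{i\in A}w_{i\sigma(i)}.
\end{equation}

We claim that, at the cost of a factor $N^{2r}$, we may keep only those $\sigma$ for which each species lies within one cycle. Let $A'$ be the part of $A$ of species $s$, and suppose that $m=|A'|\ge1$. On a coset $\sigma\,\mathrm{Sym}(A')$, the product of weights and the cycles avoiding $A'$ do not change. The first return map to $A'$ runs over $\mathrm{Sym}(A')$. Those elements for which it is a single cycle carry the fraction $2(m-1)!/(m+1)!\ge N^{-2}$ of the sum over the coset. Their partition into cycles is the coarsest in the coset. We can therefore treat the species in turn, each time using only the cosets that meet the set kept so far. This proves the claim. The permutations kept have at most $r$ cycles.

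For $i\in A$ we have $P_A=zP_{A\setminus i}-\sum_{j\in A\setminus i}w_{ij}P_{A\setminus\{i,j\}}$. Multiplying by $\overline{P_{A\setminus i}}$, taking imaginary parts and iterating gives the identity of Heilmann and Lieb \cite{HL},
\[\mathrm{Im}\big(P_A\overline{P_{A\setminus i}}\big)=\eta T,\qquad T=\sum_\alpha w(\alpha)|P_{A\setminus\alpha}|^2.\]
Here $\alpha$ runs over self-avoiding paths in $A$ starting at $i$, and $w(\alpha)$ is the product of the edge weights. The trivial path gives $T\ge|P_{A\setminus i}|^2$, so $T\le\eta^{-2}|P_A|^2$. Closing a path multiplies its weight by at most $1/N$, and there are at most $N$ starting points. Hence the same sum taken over oriented cycles in $A$ is at most $\eta^{-2}|P_A|^2$. Applying this at most $r$ times in (\ref{eq:cycles}) proves (\ref{eq:matching}).

Now take $\eta=N^{-4}$. Let $g$ be a Taylor polynomial of $e^{-Nz^2/2}$ of degree $CN$, with $C$ so large that its relative error is at most $1/2$ on a fixed disc containing a neighborhood of $J$. The polynomial $F=gP_V$ has degree $O(N)$. Markov's inequality for polynomials gives $\max_J|F^{(j)}|\le(CN^2/|J|)^j\max_J|F|$. It follows that, for $E\in J$,
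\[|F(E+i\eta)|\le C\max_J|F|\le N^C\int_J|F|.\]
Combine this with (\ref{eq:matching}), using $f_2(E)\le\|\det(E+i\eta-M)\|_2$ and $|P_V(E)|\le f_1(E)$.
\end{proof}

Let $\hat\pi$ be the probability measure proportional to $1_{B_N}f_1\,d\pi_N$. Lemma \ref{lem:reverse} says that
\begin{equation}\label{eq:hatpi}
\int(f_2/f_1)\,d\hat\pi\le N^C.
\end{equation}
Split $\sqrt NM$ into blocks $L,W,G$ as in (\ref{eq:blocks}), with $k-1$ indices of each species in the first block. Define
\[\rho(E,L,W)=\frac{\E_G|\det(M-E)|}{f_1(E)},\qquad\tau(E,L,W)=\frac{(\E_G\det(M-E)^2)^{1/2}}{f_1(E)}.\]
The next lemma shows that the first $d$ rows hardly affect the mean absolute determinant.

\begin{lemma}\label{lem:rows}
There are functions $\rho^*,\tau^*$ of $(E,W)$ such that, for all $L$ in the support of its law,
\[|\rho-1|\le\rho^*(1+\|L\|)^{d+1},\qquad\tau\le\tau^*(1+\|L\|)^d.\]
If $E$ has law $\hat\pi$ and is independent of $W$, then $\E\tau^*\le N^C$ and $\|\rho^*\|_\ell\to0$ for every $\ell<\infty$.
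\end{lemma}

\begin{proof}
The determinant is a polynomial of degree at most $d$ in $L$, whose law does not depend on $N$. By equivalence of norms we can take $\tau^*=C(\E_{L,G}\det(M-E)^2)^{1/2}/f_1(E)$. Then (\ref{eq:hatpi}) bounds $\E\tau^*$.

Fix $E$, and tilt the law of $M$ by $|\det(M-E)|/f_1(E)$. The relative entropy of the tilted law is at most $2\log(f_2/f_1)$. Its marginal on the first $d$ rows has density $\rho$. Choose $m\ge cN$ disjoint sets of rows, each with $k-1$ rows of every species. By permutation invariance, each has marginal relative entropy $\E_{L,W}[\rho\log\rho]$.

The untilted entries are independent, and each lies in at most two of the $m$ sets. Shearer's inequality for relative entropy therefore gives
\[m\,\E_{L,W}[\rho\log\rho]\le4\log(f_2/f_1).\]
(Indeed, the chain rule writes the full entropy as a sum of nonnegative terms, one for each entry. By convexity, the entropy of a marginal is at most the sum of the terms of its entries.) Averaging over $\hat\pi$, and using (\ref{eq:hatpi}) and Pinsker's inequality, we obtain $\E|\rho-1|\to0$.

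Let $\bar\rho=\E_L\rho$. By equivalence of norms, $\rho$ and its local Lipschitz constant in $L$ are at most $C\bar\rho(1+\|L\|)^d$. Put $\rho^*=\sup_L|\rho-1|/(1+\|L\|)^{d+1}$. Then $\rho^*\le1+C\bar\rho$, and by equicontinuity $\rho^*$ is small whenever $\E_L|\rho-1|$ is small. So $\rho^*\to0$ in probability.

Finally, the determinant has degree at most $2d$ in $W$. Minkowski's inequality and the comparison of Gaussian norms give $(\E_W\bar\rho^{\,\ell})^{1/\ell}\le C_\ell$, uniformly in $E$. Thus $\rho^*\to0$ in every $L^\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
By Lemma \ref{lem:KR}(a), the ratio in question is
\begin{equation}\label{eq:ratio}
c_N\int_{\delta<\delta_0}\nu\prod_sY_s^{-\frac{N_s-k}2}\,\mathcal R_N\,dQ,\qquad
\mathcal R_N(Q)=\frac{\E_Q[\prod_a|\det(M_a-E_a)|1_{B_N}(E_a)]}{(\int_{B_N}f_1\,d\pi_N)^k}.
\end{equation}
Put $\theta=\sqrt N\delta$. The off-diagonal entries of $A_s$ are $O(\delta^2)$, so
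\[\log Y_s=\sum_{a<b}|(Q_s)_{ab}|^2+O(\delta^3).\]
In the variables $\sqrt{N_s}(Q_s)_{ab}$, the weight multiplying $\mathcal R_N$ in (\ref{eq:ratio}) thus converges to the standard Gaussian density. For small $\delta_0$ it is at most $Ce^{-c\theta^2}$. By dominated convergence, it suffices to show that
\begin{equation}\label{eq:goal}
\mathcal R_N\le Ce^{C\theta+C\delta_0\theta^2},\qquad\text{and}\qquad\mathcal R_N\to1\text{ when }\theta\text{ is bounded},
\end{equation}
with constants independent of $\delta_0$.

Let $\hat\P_Q$ be the law under which the $E_a$ are independent with law $\hat\pi$, while the blocks have their conditional law under $\P_Q$ given these energies. By Lemma \ref{lem:KR}(c), the $\P_Q$-law of the energies has density $e^{O(N\delta^3)}$ with respect to $\pi_N^{\otimes k}$ on compact sets. Hence
\[\mathcal R_N=e^{O(N\delta^3)}\,\hat\E_Q[\Xi],\qquad\Xi=\E_G\prod_a\frac{|\det(M_a-E_a)|}{f_1(E_a)},\]
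where $\E_G$ now integrates all the $G_a$.

We use the following case of \cite[Theorem 1]{CDP}. Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors whose joint covariance lies between $(1-\epsilon)\Id$ and $(1+\epsilon)\Id$, with $\epsilon<1$. Then for $F_a\ge0$,
\[\prod_a\|F_a(X_a)\|_{1-\epsilon}\le\E\prod_aF_a(X_a)\le\prod_a\|F_a(X_a)\|_{1+\epsilon}.\]
By Lemma \ref{lem:KR}(b), this applies to the standardized nonzero entries of the $G_a$, with $\epsilon=k\delta$. Let $\rho_a\le\tau_a$ be the values of $\rho$ and $\tau$ at $(E_a,L_a,W_a)$, and let $\vartheta=4k\delta$. Log-convexity of the $L^\ell$ norms gives
\begin{equation}\label{eq:sandwich}
\prod_a\rho_a^{1+\vartheta}\tau_a^{-\vartheta}\le\Xi\le\prod_a\rho_a^{1-\vartheta}\tau_a^\vartheta.
\end{equation}
From here on only the marginal law of each $(E_a,L_a,W_a)$ matters.

Given the energies, $L_a$ has bounded covariance and mean $O(\theta)$, by Lemma \ref{lem:KR}(c). The matrix $W_a$ is independent of the energies. It has $O(N)$ independent rows, each with covariance within $O(\delta^2)$ of the unconditioned one. The density of $\mathcal N(0,1-x)$ with respect to $\mathcal N(0,1)$ has second moment $(1-x^2)^{-1/2}$. So the density of $W_a$ with respect to its unconditioned law has $L^2$ norm at most $e^{CN\delta^4}$. Lemma \ref{lem:rows} and the Cauchy--Schwarz inequality now give, under $\hat\P_Q$ and uniformly in $Q$,
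\begin{equation}\label{eq:marginals}
\|\rho_a-1\|_{2k}\le o(1)(1+\theta)^{d+1}e^{CN\delta^4},\qquad\hat\E_Q[\tau_a^{1/4}]\le N^Ce^{CN\delta^4}.
\end{equation}

For small $\delta_0$ we have $8k\vartheta\le1$, so by Jensen's inequality
\[\|\tau_a^\vartheta\|_{2k}\le\hat\E_Q[\tau_a^{1/4}]^{4\vartheta}\le e^{C\delta\log N+CN\delta^4}.\]
Note that $\delta\log N=o(1)\theta$. H\"older's inequality applied to the right side of (\ref{eq:sandwich}) proves the first part of (\ref{eq:goal}). It also gives $\limsup\mathcal R_N\le1$ for bounded $\theta$.

For bounded $\theta$ we have $\vartheta=O(N^{-1/2})$. By (\ref{eq:marginals}), $\rho_a\to1$ in probability, and $\tau_a$ is at most a fixed power of $N$ with probability tending to $1$. So the left side of (\ref{eq:sandwich}) tends to $1$ in probability. Hence $\liminf\mathcal R_N\ge1$, which completes the proof.
\end{proof}

\appendix

\section{Covariance Computations and Proof of Lemma \ref{lem:KR}}\label{app:KR}

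By Euler's identity, the Riemannian Hessian at $x$ is the Euclidean Hessian on the tangent space minus $h(x)\Pi$. Take each $x_s$ to be a coordinate vector. Then the value, the spherical gradient, and this Euclidean Hessian involve disjoint sets of monomials, so they are independent. The gradient has covariance $\Pi$, and $M_a$ has the law (\ref{eq:M}).

For a tuple in general position, the values and spherical gradients at all $k$ points are jointly non-degenerate. Indeed, after a linear change of variables in each species, $x_s^a$ is the $a$-th coordinate vector. The first order jet at $x^a$ is then read from the monomials of degree at least $|p|-1$ in the $a$-th coordinates. These sets of monomials are disjoint for different $a$, because $|p|-1>|p|/2$.

The Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW} therefore applies to $(\nabla h(x^a))_a$ on the set of tuples in general position. It expresses the mean count as the integral of the density of this vector at zero times $\E_Q[\prod_a|\det\nabla^2h(x^a)|1_B(E_a)]$.

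Now decompose $h$ according to its degree in the coordinates of $U$. The part of degree zero determines the $u_a$, the $L_a$, and the gradients along the spans. For a coordinate $i$ of $U$ of species $s$, the coefficient of $x_i$ is a field on the spans with covariance $p_s\prod_t\langle x_t,x_t'\rangle^{(p-e_s)_t}$. It determines the $i$-th rows of the $W_a$, and also the vector $(\partial_ih(x^a))_a$, which has covariance $p_sA_s$. The coefficient of $x_ix_j$ determines the $(i,j)$ entries of the $G_a$. Their correlations are products of $|p|-2\ge1$ overlaps. All these pieces are independent, and the conditioning acts on each separately. This proves (b).

It follows that the covariance of $(\Pi^{-1/2}\nabla h(x^a))_a$ has determinant $\Theta(Q)\prod_s(\det A_s)^{N_s-k}$, with $\Theta$ independent of the dimensions. The Gram matrix of $k$ independent uniform unit vectors in $\R^n$ has density proportional to $\det^{(n-k-1)/2}$, with constant asymptotic to $(n/2\pi)^{k(k-1)/4}$. This gives (a), with $\nu=(\Theta\prod_s\det Q_s)^{-1/2}$.

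For $a\ne b$, derivatives of orders $i$ at $x^a$ and $j$ at $x^b$ have covariance $O(\delta^{(|p|-i-j)_+})$. Thus the values have covariance $\Id+O(\delta^3)$, the normalized gradients have covariance $\Id+O(\delta)$, and their cross covariance is $O(\delta^2)$. Also $\E[L_au_b]=O(\delta)$. This shows that $\nu=1$ at $\delta=0$, and Gaussian regression gives the first two claims of (c). The coefficient of $x_i$ has degree $|p|-1\ge2$, so the $i$-th row of $W_a$ has covariance $O(\delta)$ with each $\partial_ih(x^b)$. Regression gives the last claim. \qed

\section{Proof of Lemma \ref{lem:first}}\label{app:first}

We use the following standard description of $\mu$ \cite{AEK,Zhu}. The mean spectral measure of $M$ converges weakly to a compactly supported law $\mu$. For $\mathrm{Im}\,z>0$ we have $\int(z-x)^{-1}\mu(dx)=\sum_sv_s(z)$, where the analytic function $v$ is the unique solution with $\mathrm{Im}\,v_s<0$ of
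\begin{equation}\label{eq:dyson}
\gamma_s/v_s=z-(Sv)_s.
\end{equation}
The mean spectral measures have bounded second moments, so the convergence extends to continuous functions of logarithmic growth. The function $\log|\det(M-E-i\eta)|$ is $C/\eta$-Lipschitz in the standardized entries. Gaussian concentration now gives (\ref{eq:det}).

\medskip\noindent\emph{The variational formula.} For $z=E+i\eta$ with $\eta>0$, and $D=D(y)$ with $y\in\cD$, define
\[2\Lambda_z(D)=\sum_s\gamma_s\log(\gamma_sD_{ss})-1+E^2\,\one^T(D+S)^{-1}\one+\eta^2\,\one^T(D-S)^{-1}\one.\]
Write $v(z)=\alpha-i\beta$, and let $D^*=\diag(\gamma_s/|v_s|^2)$. The real and imaginary parts of (\ref{eq:dyson}) are
\[(D^*+S)\alpha=E\one,\qquad(D^*-S)\beta=\eta\one.\]
Since $\beta$ has positive entries, the second equation shows that $(D^*)^{-1}S$ has spectral radius less than $1$. So $D^*$ corresponds to a point of $\cD$. By (\ref{eq:convex}) and $D^*_{ss}(\alpha_s^2+\beta_s^2)=\gamma_s$, it is stationary for $\Lambda_z$. By convexity it is a minimizer.

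Stationarity gives $\partial_\eta[\Lambda_z(D^*)]=\sum_s\beta_s=\partial_\eta\Omega(z)$. As $\eta\to\infty$ we have $v_s\sim\gamma_s/z$, so both $\Lambda_z(D^*)$ and $\Omega(z)$ equal $\log\eta+o(1)$. Thus $\Omega(z)=\min\Lambda_z$. Taking the infimum over $\eta>0$ gives $\Omega(E)=\inf\Lambda_E$. By (\ref{eq:Sigma}), this is the identity $\Sigma(E)=C_0-E^2/2+\Omega(E)$.

\medskip\noindent\emph{Part (a).} By (\ref{eq:Sigma}), $\Sigma$ is a concave and upper semicontinuous function of $E^2$. It is finite on admissible sets by (\ref{eq:coercive}), whose proof did not use the present lemma. In particular it is finite away from zero, and so it is continuous into $[-\infty,\infty)$. It tends to $-\infty$ at infinity because $\mu$ has compact support. If $p_s=1$ and $\gamma_s>1/2$, then $M$ has a zero diagonal block of more than half its size. So $\mu$ has an atom at zero, and $\Sigma(0)=-\infty$.

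The upper bound in (\ref{eq:first}) follows from Lemma \ref{lem:KR}(a). On compact sets we use (\ref{eq:det}) and let $\eta\downarrow0$. For large $|E|$ we use $f_1(E)\le(C+|E|)^N$. For the lower bound, let $J\subseteq B$ be a bounded open interval. The function $x\mapsto\int_J\log|x-E|\,dE$ is continuous, so Jensen's inequality gives
\[\liminf_{N\to\infty}\frac1N\log\E[\Crit_N(B)]\ge\frac1{|J|}\int_J\Sigma(E)\,dE.\]
Shrinking $J$ to an arbitrary point of $B$ proves (\ref{eq:first}).

\medskip\noindent\emph{Part (b).} For $y=y(\lambda)$ we have $\sE(\lambda)=\lambda(1+\sum_sp_s/(y_s-1))$. At $E=\sE(\lambda)$ it follows that
\[2\partial_{y_s}\psi_E=\frac{\gamma_s}{y_s}-\frac{\lambda^2p_s}{(y_s-1)^2}=0,\qquad\partial_E\psi_E=-\lambda.\]
Thus $\psi_{\sE(\lambda)}(y(\lambda))$ has derivative $-\lambda\sE'(\lambda)$, and it tends to $0$ as $\lambda\to0$. For $\lambda>\lambda_\infty$ we have $y(\lambda)\in\cD$, so by convexity this value is $\Sigma(\sE(\lambda))$.

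\medskip\noindent\emph{Part (c).} We use the following consequence of the spectral bound of \cite{BBvH} and of Lehner's formula, which is recalled there. For deterministic positive definite matrices $Z$ and $\epsilon>0$, there is $c>0$ such that for large $N$
\[\P\big(\|M\|>\|Z^{-1}+\E[MZM]\|+\epsilon\big)\le e^{-cN}.\]
Let $Z$ be multiplication by $\sqrt{p_s/(\gamma_sy_s(\lambda_\infty))}$ on species $s$. Then $Z^{-1}+\E[MZM]=E_\infty\Id+o(1)$.

Fix a small closed interval $I$ around $-E_0<-E_\infty$. The last bound and Gaussian concentration of linear statistics show the following. Outside an event of exponentially small probability, $N^{-1}\log|\det(M-E)|$ is within any given distance of $\Omega(E)$ in $C^1(I)$. Together with (\ref{eq:det}), this shows that $f_1$ and $f_2$ both equal $e^{N\Omega+o(N)}$ uniformly on $I$. By the Cauchy--Schwarz inequality, the exceptional event contributes an exponentially small fraction of $f_1$. Hence $f_1(E+t/N)/f_1(E)\to e^{t\Omega'(E)}$ uniformly on a smaller interval. Both claims now follow from $\varrho_N(E)=Z_N\sqrt{N/2\pi}\,e^{-NE^2/2}f_1(E)$. \qed

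\end{document}
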